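# A Short Proof of the Excess Risk Rates for the Smoothed Hinge Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smoothing the hinge loss makes optimization faster and generalization bounds sharper, but it weakens the link to the 0-1 loss. Mahdavi, Zhang and Jin balanced these effects and stated that an accelerated gradient method can beat the rate $1/\sqrt n$, up to a sample size determined by the optimal hinge risk. We give a short, self-contained proof of their theorem, with the stated exponents and the stated single logarithm. One Gaussian change of measure replaces the theory of optimistic rates, a direct comparison replaces the $\psi$-transform, and their approximation hypothesis is not needed. We also show that two accompanying claims about the binary excess risk are false, and we give valid replacements.

## 1 Introduction

In binary classification one observes $n$ independent labeled examples and seeks a predictor whose probability of error is close to the smallest possible. The difference is the *binary excess risk*. Because the empirical error is hard to minimize, one usually minimizes a convex surrogate, bounds the *convex excess risk*, and converts that bound into a binary one [19, 2]. Smoothness of the surrogate helps with optimization [14, 17] and generalization [16], but it hurts the conversion [5, 10].

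Mahdavi, Zhang and Jin [9] (see also [8, Chapter 4]) studied this trade-off for a smoothed hinge loss. Their main result, [9, Theorem 8], bounds the convex excess risk by $O(n^{-\tau_1}\log n)$ for $n\le n_0$ and by $O(n^{-1/2}\log n)$ for $n>n_0$. Here $\tau_1\ge1/2$, and $n_0$ is large when the optimal hinge risk is small. The remark after the theorem asserts the first rate for the binary excess risk too. Theorem 3 below proves all three bounds.

The argument in [9] is the only one we know of. It computes the $\psi$-transform of [2] in closed form, estimates it and inverts the estimate. It then invokes the optimistic bound of Srebro, Sridharan and Tewari [16], which rests on local Rademacher complexities, chaining and fat-shattering estimates. Finally, it balances exponents under a hypothesis on the approximation error.

Three of these steps also need repair. The inverted estimate, [9, Theorem 4], is false (Proposition 1). The proof of [9, Theorem 7] records a term of order $n^{-1/2-\xi\beta/2}$ as $n^{-1/2-\xi\beta}$. A factor $\log^3 n$ from [16] is absorbed into constants. In addition, the text around [9, Theorem 8] suggests a binary bound for $n>n_0$, which is false for the smoothing parameter prescribed there (Proposition 2).

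Our proof uses none of the results of [9] or [16]. We expand the loss around the population minimizer. The linear term is controlled by its variance. The remainder is nonnegative, and after a small positive shift both it and its logarithm are Lipschitz. For such functions, Markov's and Jensen's inequalities and a Gaussian shift bound the true mean by eight times the empirical mean, plus a small error.

The ingredients have known origins. The Gaussian shift comes from the PAC-Bayes margin bounds of Langford and Shawe-Taylor [7] and McAllester [11], used with an exponential moment as in Catoni [4]. We apply it to all level sets at once, with a variance that depends on the level. Nakakita [13] uses Gaussian perturbations to obtain two-sided bounds of order $n^{-1/2}$ for the logistic loss. Treating the nonnegative part of the excess loss by a one-sided bound follows Mendelson [12]. The stability of the logistic slope is the self-concordance idea of Bach [1], and the use of the curvature of a ball appears, for example, in [6].

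**Outline.** Section 2 fixes notation. Section 3 relates the two excess risks. Section 4 bounds the convex excess risk and proves the main theorem, and Section 5 concludes. The appendices contain the standard optimization estimate and the two counterexamples.

## 2 Problem Setting

Let $\zeta_1,\dots,\zeta_n$, with $n\ge2$, be independent copies of $\zeta=(x,y)\in\mathcal X\times\{-1,+1\}$. We write $P$ for expectation over $\zeta$ and $P_n$ for the sample average. Let $\mathcal H$ be a separable reproducing kernel Hilbert space with a measurable kernel $\kappa$, and put $\kappa_x=\kappa(x,\cdot)$. The predictors form the ball $\mathcal F=\{f\in\mathcal H:\|f\|\le B\}$. We normalize $\kappa(x,x)\le1$, so that $|f(x)|\le\|f\|$. Any bounded kernel reduces to this case by rescaling $B$.

For $\gamma\ge1$, the smoothed hinge loss and its negative slope are
$$
\phi(z)=\frac1\gamma\log\big(1+e^{\gamma(1-z)}\big),\qquad S(z)=-\phi'(z)=\frac1{1+e^{\gamma(z-1)}}\in(0,1).
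$$
Note that $0<\phi''\le\gamma/4$. Let $R_\phi(f)=P\phi(yf(x))$ and $\widehat R_\phi(f)=P_n\phi(yf(x))$, and let $f_*$ minimize $R_\phi$ over $\mathcal F$. The convex excess risk and the optimal hinge risk are
$$
\mathcal E_\phi(f)=R_\phi(f)-R_\phi(f_*),\qquad R^*_{\rm hinge}=\min_{f\in\mathcal F}P(1-yf(x))_+\le1 .
$$

The binary excess risk $\mathcal E(f)$ is $\Pr\{\operatorname{sgn}f(x)\ne y\}$ minus the Bayes risk, where $\operatorname{sgn}0=1$. Ties are broken in a fixed way, as in the result of [2] on which [9] relies. Otherwise $f=0$ with purely random labels would have $\mathcal E_\phi=0$ and $\mathcal E=1/2$.

For statements about $\mathcal E$, and only for those, we use the standing assumption of [9, Section 5]:

**(A)** For the value of $\gamma$ in use, the minimum of $R_\phi$ over all measurable functions is attained in $\mathcal F$.

## 3 Calibration of the Smoothed Hinge Loss

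On $(-1,1)$ the loss is close to the linear function $1-z$. The usual comparison for the hinge loss [19] therefore applies with a small error.

**Theorem 1.** *Under (A), for every $f\in\mathcal F$ and $z>0$,*
$$
z\,\mathcal E(f)\le\mathcal E_\phi(f)+\gamma^{-1}e^{-\gamma(1-z)} .
$$

*Proof.* Put $\rho=\gamma^{-1}e^{-\gamma(1-z)}$. Since $\phi(u)=1-u+\gamma^{-1}\log(1+e^{-\gamma(1-u)})$, we have $\phi(u)\ge1-u$ for all $u$, and $\phi(u)\le1-u+\rho$ for $u\le z$.

Let $\eta(x)=\mathbb E[y\mid x]$ and $A=\{\operatorname{sgn}f\ne\operatorname{sgn}\eta\}$, so that $\mathcal E(f)=P[|\eta|\mathbf 1_A]$. Let $\tilde f$ equal $z\operatorname{sgn}\eta$ on $A$ and $f$ elsewhere. Given $x\in A$, the conditional $\phi$-risk of $f$ is at least $1-\eta f\ge1$, and that of $\tilde f$ is at most $1-z|\eta|+\rho$. By (A),
$$
\mathcal E_\phi(f)\ge R_\phi(f)-R_\phi(\tilde f)\ge z\,\mathcal E(f)-\rho.\qquad\square
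$$

Writing $u=\mathcal E_\phi(f)$ and $\ell=\log(1/u)$, the bound stated in [9, Theorem 4] is
$$
\mathcal E(f)\le u+\frac{u\ell}{1+\gamma u}.\tag{1}
$$
Its derivation treats a sufficient condition as a necessary one. For small $u$ it conflicts with the square-root lower bounds for smooth losses [5, 10]. Appendix B verifies the failure directly.

**Proposition 1.** *For every $\gamma\ge1$ and $B>0$, there are a kernel, a distribution satisfying (A), and an $f\in\mathcal F$ for which (1) fails.*

**Remark 1.** For $0<\ell<\gamma$, the choice $z=1-\ell/\gamma$ in Theorem 1 gives the valid replacement
$$
\mathcal E(f)\le u+\frac{u(1+\ell)}{\gamma-\ell}.
$$
This implies (1) when $2\le\ell\le\gamma/3$, because then $(1+1/\ell)(1/\gamma+u)\le\frac32(\frac16+e^{-2})<1-\ell/\gamma$.

## 4 A Unified Analysis of the Excess Risk

### 4.1 Bounding the convex excess risk $\mathcal E_\phi(f)$

We treat the optimization error first. The learner is Tseng's accelerated method [17]. Starting from $f_0=q_0\in\mathcal F$, with $\theta_s=2/(s+2)$, it computes
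$$
\begin{aligned}
p_s&=(1-\theta_s)f_s+\theta_sq_s,\\
q_{s+1}&=\arg\min_{q\in\mathcal F}\Big\{\langle\nabla\widehat R_\phi(p_s),q\rangle+\frac{\gamma\theta_s}{8}\|q-q_s\|^2\Big\},\\
f_{s+1}&=(1-\theta_s)f_s+\theta_sq_{s+1},
\end{aligned}\tag{2}
$$
and returns $\widehat f=f_{k+1}$. (The transcription of this method in [9] omits the square and the smoothness constant.) Its guarantee is standard and is proved in Appendix A for completeness.

**Lemma 1.** $\widehat R_\phi(\widehat f)\le\min_{\mathcal F}\widehat R_\phi+2\gamma B^2/(k+2)^2$.

The next lemma is our only uniform estimate. Its proof uses the Gaussian shift formula [3]: if $\omega=(\omega_j)$ is a sequence of independent standard normal variables, $a\in\ell^2$, and $\Phi\ge0$ is measurable, then
$$
\mathbb E\,\Phi(\omega)=\mathbb E\big[\Phi(\omega+a)\,e^{-\langle a,\omega\rangle-|a|^2/2}\big].
$$

**Lemma 2.** *Let $\Lambda,M>0$. Let $g(\zeta,u)>0$ be measurable and differentiable in $u\in\mathbb R$, with $|\partial_ug|\le\min(1,\Lambda g)$. Write $g_h(\zeta)=g(\zeta,h(x))$. With probability at least $1-\delta$, every $h\in\mathcal H$ with $g_h\le M$ satisfies*
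$$
Pg_h\le8P_ng_h+\frac{64\Lambda\|h\|^2\log n+4M\log(e^2/\delta)}{n}.
$$

*Proof.* Take an orthonormal basis $(e_j)$ of $\mathcal H$ and set $G(x)=\sum_j\omega_je_j(x)$. For each $x$ this is a centered normal variable of variance $\kappa(x,x)\le1$. Draw a level $v$ uniformly from $(0,M)$, independently of $\omega$, and let $\mathbb E'$ denote expectation over $(v,\omega)$. Define
$$
\Delta=\frac{v+1/\Lambda}{4},\qquad\sigma=\frac{\Delta}{\sqrt{2\log n}},
$$
$$
I_h(\zeta)=\mathbf 1\big[g(\zeta,h(x)+\sigma G(x))>v\big],\qquad Z_h=n\big(\tfrac12PI_h-P_nI_h\big).
$$
We bound $\mathbb E'Z_h$ from above and from below.

*Upper bound.* An indicator $I$ satisfies $Pe^{-I}=1-(1-e^{-1})PI\le e^{-PI/2}$. So for fixed $(v,\omega)$, the mean of $e^{Z_0}$ over the sample is at most $1$. By Markov's inequality, $\mathbb E'e^{Z_0}\le1/\delta$ with probability at least $1-\delta$. Fix such a sample.

Shifting $\omega$ by $a=(\langle h,e_j\rangle/\sigma)_j$ turns $Z_0$ into $Z_h$. The shift formula and Jensen's inequality give, for every $h$,
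$$
\log\frac1\delta\ \ge\ \log\mathbb E'e^{Z_h-\langle a,\omega\rangle-|a|^2/2}\ \ge\ \mathbb E'Z_h-\mathbb E'\frac{\|h\|^2}{2\sigma^2}.
$$
Since $\int_0^\infty(v+1/\Lambda)^{-2}dv=\Lambda$, it follows that
$$
M\,\mathbb E'Z_h\le16\Lambda\|h\|^2\log n+M\log(1/\delta).\tag{3}
$$

*Lower bound.* Let $J(t)=t+\Lambda^{-1}\log t$. By hypothesis, $u\mapsto J(g(\zeta,u))$ is $2$-Lipschitz. Both $J(2v)-J(v)$ and $J(v)-J(v/2)$ are at least $2\Delta$. Hence, whenever $|\sigma G(x)|\le\Delta$,
$$
\mathbf 1[g_h>2v]\le I_h\le\mathbf 1[g_h>v/2].
$$
For each $x$ and $v$, the condition fails with probability at most $e^{-\Delta^2/(2\sigma^2)}=1/n$. Integrating over $\omega$ and $v$, and using $g_h\le M$, we get
$$
\tfrac12g_h-M/n\le M\,\mathbb E'I_h\le2g_h+M/n .
$$
Thus $M\,\mathbb E'Z_h\ge n\big(\frac14Pg_h-2P_ng_h\big)-\frac32M$. Comparing with (3) proves the lemma. $\square$

We apply the lemma to the Taylor remainder of the loss at $f_*$.

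**Theorem 2.** *Let $\varepsilon\ge\max\big\{\gamma/n,\ (R^*_{\rm hinge}/n)^{1/2}\big\}$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$
\mathcal E_\phi(f)\le8\big(\widehat R_\phi(f)-\widehat R_\phi(f_*)\big)+\frac{C(1+B)^2}{\delta}\,\varepsilon\log n,
$$
*where $C$ is a universal constant.*

*Proof.* Write $h=f-f_*$, $z_*=yf_*(x)$ and $w=S(z_*)$. The gradients of $R_\phi$ and $\widehat R_\phi$ at $f_*$ are $V=-P[wy\kappa_x]$ and $V_n=-P_n[wy\kappa_x]$. Define the deterministic quantities
$$
\lambda=\frac{\|V\|}{B},\qquad\Lambda=3n\varepsilon+\frac{\lambda n}{20\log n}\ \ge3\gamma .
$$

*The linear term.* By optimality, $f_*$ minimizes $\langle V,\cdot\rangle$ on $\mathcal F$. So either $V=0$, or $V=-\lambda f_*$ and $\|f_*\|=B$. In both cases
$$
\langle V,h\rangle=\lambda\big(B^2-\langle f_*,f\rangle\big)\ge\tfrac\lambda2\|h\|^2.\tag{4}
$$
Let $\bar f$ attain $R^*_{\rm hinge}$. Taking expectations in $w\le(1-y\bar f(x))_++wy\bar f(x)$ gives
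$$
Pw\le R^*_{\rm hinge}+\lambda B^2.\tag{5}
$$
The variable $N=P_nw+n\|V_n-V\|^2$ has mean at most $Pw+Pw^2\le2Pw$. By Markov's inequality, (5) and $R^*_{\rm hinge}\le n\varepsilon^2$, with probability at least $1-\delta/2$,
$$
\frac N\Lambda\le\frac4\delta\cdot\frac{n\varepsilon^2+\lambda B^2}{\Lambda}\le\frac4\delta\Big(\frac\varepsilon3+\frac{20B^2\log n}{n}\Big).\tag{6}
$$

*The remainder.* For fixed $\zeta$, let $d(z)=\phi(z)-\phi(z_*)+w(z-z_*)$. Then $d\ge0$ by convexity, and $d'=w-S$. Since $S\ge S(z)/3$ on $[z,z+1/\gamma]$,
$$
d(z)\ge d(z)-d(z+1/\gamma)\ge\frac{S(z)/3-w}{\gamma}.
$$
Therefore
$$
|d'|\le\max(S,w)\le\min(1,\,3\gamma d+3w).
$$
As $\Lambda\ge3\gamma$, the function $g(\zeta,u)=d(z_*+yu)+3w/\Lambda$ satisfies the hypothesis of Lemma 2. Also $g_h\le M:=2B+1$ for all $f\in\mathcal F$. Put $D=d(yf(x))$ and $r=4M\log(2e^2/\delta)/n$. With probability at least $1-\delta/2$, for all $f\in\mathcal F$,
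$$
PD-8P_nD\le\frac{24P_nw}{\Lambda}+\frac{64\Lambda\log n}{n}\|h\|^2+r.\tag{7}
$$

*Adding the two parts.* We have $\phi(yf(x))-\phi(z_*)=D-wyh(x)$, and
$$
8\langle V-V_n,h\rangle\le\frac{16n\|V_n-V\|^2}{\Lambda}+\frac{\Lambda\|h\|^2}{n}.
$$
Together with (4), (7) and $1\le2\log n$, these give
$$
\begin{aligned}
\mathcal E_\phi(f)-8\big(\widehat R_\phi(f)-\widehat R_\phi(f_*)\big)
&=(PD-8P_nD)+8\langle V-V_n,h\rangle-7\langle V,h\rangle\\
&\le\frac{24N}{\Lambda}+\Big(\frac{66\Lambda\log n}{n}-\frac{7\lambda}{2}\Big)\|h\|^2+r .
\end{aligned}
$$
By the choice of $\Lambda$, the coefficient of $\|h\|^2$ is at most $198\,\varepsilon\log n$. The theorem follows from (6), $\|h\|\le2B$ and $1/n\le\varepsilon$. $\square$

**Remark 2.** The main theorem allows any dependence on $\delta$, but $1/\delta$ can be improved to $t=\log(8/\delta)$. By Bernstein's inequality in Hilbert space [15, Lemma 2], if $\|X\|\le1$, then
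$$
\|P_nX-PX\|\le2t/n+(2tP\|X\|^2/n)^{1/2}
$$
with probability at least $1-2e^{-t}$. Use this for $X=w$ and $X=wy\kappa_x$ instead of Markov's inequality in (6). The term $2t/n$ adds at most $32Bt/n$ to $8\langle V-V_n,h\rangle$. The rest of the proof goes through with $N$ replaced by $(2+2t)Pw+3t/n$.

### 4.2 Bounding the binary excess risk $\mathcal E(f)$

Fix $\alpha\ge1/2$, $\xi\ge0$ and $K_3>0$, and put $m=\min(1,\alpha)$. The parameters of [9] are
$$
\beta=\frac{m-1/2}{1+\xi},\qquad\tau_1=\frac{1+2\xi m}{2(1+\xi)}=m-\beta,\qquad\tau_2=\frac{1/2+\xi}{2(1+\xi)},
$$
and a threshold
$$
n_0\le K_3\big(1/R^*_{\rm hinge}\big)^{1/(2\tau_1-2\tau_2)}.
$$
The right-hand side is infinite if $R^*_{\rm hinge}=0$.

**Theorem 3** (cf. [9, Theorem 8 and the following remark]). *Run (2) with $k+2\ge n^{\alpha/2}$, taking $\gamma=n^\beta$ if $n\le n_0$ and $\gamma=1$ otherwise. With probability at least $1-\delta$,*
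$$
\mathcal E_\phi(\widehat f)\le\begin{cases}K_4\,n^{-\tau_1}\log n,&n\le n_0,\\ K_5\,n^{-1/2}\log n,&n>n_0,\end{cases}
$$
*where $K_4$ and $K_5$ depend only on $B$, $\delta$ and $K_3$. If (A) holds and $n\le n_0$, then on the same event*
$$
\mathcal E(\widehat f)\le K_6\,n^{-\tau_1}\log n,
$$
*where $K_6$ may also depend on the fixed exponents $\alpha$ and $\xi$.*

*Proof.* Both $\gamma/n$ and $\gamma/(k+2)^2$ are at most $\gamma n^{-m}$. So Lemma 1 and Theorem 2 give $\mathcal E_\phi(\widehat f)\le K(B,\delta)\,\varepsilon\log n$ with probability at least $1-\delta$, provided that
$$
\varepsilon\ge\max\big\{\gamma n^{-m},\ (R^*_{\rm hinge}/n)^{1/2}\big\}.\tag{8}
$$
If $n>n_0$, take $\varepsilon=n^{-1/2}$. If $n\le n_0$, then $\gamma n^{-m}=n^{-\tau_1}$. Since $0<2\tau_1-2\tau_2\le1$ and $2\tau_2\le1$, we also have
$$
R^*_{\rm hinge}/n\le(K_3/n)^{2\tau_1-2\tau_2}/n\le(1+K_3)\,n^{-2\tau_1}.
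$$
Thus $\varepsilon=(1+K_3)^{1/2}n^{-\tau_1}$ satisfies (8). This proves the bounds on $\mathcal E_\phi$.

Now assume (A) and $n\le n_0$. Theorem 1 with $z=1/2$ gives
$$
\mathcal E(\widehat f)\le2\mathcal E_\phi(\widehat f)+2e^{-\gamma/2}.
$$
If $\alpha>1/2$, then $\beta>0$ and $e^{-n^\beta/2}\le C_\beta/n\le C_\beta n^{-\tau_1}$, as required. If $\alpha=1/2$, then $\gamma=1$. Assumption (A) forces $V=0$, so (5) gives $R^*_{\rm hinge}\ge Pw\ge1/(1+e^B)$. Then $n_0$ is bounded in terms of $B$, $\xi$ and $K_3$, and the claim follows from $\mathcal E\le1$. $\square$

**Remark 3.** The hypothesis $R_\phi(f_*)\le R^*_{\rm hinge}+a\gamma^{-1-\xi}$ of [9] was not used, so $\xi$ is a free tuning parameter. We have $\tau_1>1/2$ exactly when $\xi>0$ and $\alpha>1/2$.

The binary bound does not extend to $n>n_0$ with $\gamma=1$. In the following example, $n_0$ stays bounded as $n$ grows.

**Proposition 2.** *Let $\gamma=1$ and $B>0$. There are a kernel and a constant $c>0$ with the following property. For all large $n$ and every learning rule, some distribution satisfying (A) and $1/4\le R^*_{\rm hinge}<1$ gives $\mathcal E(\widehat f)\ge cn^{-1/4}$ with probability at least $1/7$.*

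**Remark 4.** The failure comes from the switch to $\gamma=1$. If $\alpha>1/2$ and one keeps $\gamma=n^\beta$ beyond $n_0$, then $\varepsilon=n^{-1/2}$ still satisfies (8). Under (A), the proof above then gives $\mathcal E(\widehat f)=O(n^{-1/2}\log n)$.

Proposition 2 also shows that $K_6$ cannot be uniform in the exponents. For $\alpha=1/2$ we have $\gamma=1$ and $\tau_1=1/2$, while the largest admissible $n_0$ tends to infinity with $\xi$ whenever $R^*_{\rm hinge}<1$.

## 5 Conclusion

The rates stated by Mahdavi, Zhang and Jin follow from three elementary properties of the smoothed hinge loss. Its mean slope at the optimum is at most the optimal hinge risk, plus a term that the curvature of the ball absorbs. Its shifted Taylor remainder has a Lipschitz logarithm, so one change of measure controls generalization. It is exponentially close to a linear function near the origin, so the conversion to binary excess risk costs only a factor of two and a term $2e^{-\gamma/2}$.

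## Appendix A. Proof of Lemma 1

We follow [17]. The function $F=\widehat R_\phi$ is convex and has an $L$-Lipschitz gradient, with $L=\gamma/4$. Let $u$ minimize $F$ on $\mathcal F$, and let $T\le F$ be the affine tangent to $F$ at $p_s$. Since $f_{s+1}-p_s=\theta_s(q_{s+1}-q_s)$,
$$
\begin{aligned}
F(f_{s+1})&\le(1-\theta_s)T(f_s)+\theta_s\Big[T(q_{s+1})+\frac{L\theta_s}2\|q_{s+1}-q_s\|^2\Big]\\
&\le(1-\theta_s)F(f_s)+\theta_sF(u)+\frac{L\theta_s^2}2\big(\|u-q_s\|^2-\|u-q_{s+1}\|^2\big).
\end{aligned}
$$
The second line holds because $q_{s+1}$ minimizes the bracket, which is $L\theta_s$-strongly convex.

Subtract $F(u)$, divide by $\theta_s^2$, and sum over $0\le s\le k$. We have $\theta_0=1$ and $(1-\theta_s)/\theta_s^2\le1/\theta_{s-1}^2$ for $s\ge1$, so the sum telescopes to
$$
F(f_{k+1})-F(u)\le\frac{L\theta_k^2}2\|u-q_0\|^2\le\frac{2\gamma B^2}{(k+2)^2}.\qquad\square
$$

## Appendix B. Proofs of Propositions 1 and 2

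Use the kernel $\kappa(x,x')=(1-|x-x'|)_+$ on $\mathbb R$. It is universal, since its Fourier transform is positive almost everywhere, and $\kappa_1,\kappa_2,\dots$ are orthonormal. Choose an integer $d\ge1$, signs $s\in\{\pm1\}^d$, and $0<z\le B/\sqrt d$. Let $x$ be uniform on $\{1,\dots,d\}$, with
$$
\mathbb E[y\mid x=j]=s_j\eta,\qquad\eta=\frac{S(-z)-S(z)}{S(-z)+S(z)}.
$$
Then $(1+\eta)S(z)=(1-\eta)S(-z)$, so $s_jz$ minimizes the conditional $\phi$-risk at $j$. Hence (A) holds with $f_*=z\sum_js_j\kappa_j\in\mathcal F$, which is also a Bayes classifier. For fixed $\gamma$, we have $\eta/z\to\gamma/(1+e^\gamma)>0$ as $z\to0$.

*Proof of Proposition 1.* Take $d=1$ and $f=-f_*$. Then $\mathcal E(f)=\eta$, while
$$
0<\mathcal E_\phi(f)=\eta\big(\phi(-z)-\phi(z)\big)\le2\eta z .
$$
As $z\to0$, the left side of (1) has order $z$ and the right side is $O(z^2\log(1/z))$. $\square$

*Proof of Proposition 2.* We use Assouad's method (see [18]). Take $d=\lceil\sqrt n\,\rceil$ and $z=b/\sqrt d$, where $b\in(0,B]$ is a small constant. Then $\eta$ has order $n^{-1/4}$, and for large $n$,
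$$
\tfrac14\le\tfrac{1-\eta}2\le R^*_{\rm hinge}\le1-\eta z<1 .
$$
Two sign vectors differing in one coordinate give sample distributions with Kullback–Leibler divergence
$$
\frac nd\,\eta\log\frac{1+\eta}{1-\eta}=O(b^2).
$$
For small $b$, Pinsker's inequality bounds their total variation distance by $1/2$. So if $s$ is uniformly random, any learning rule gets each $s_j$ wrong with probability at least $1/4$.

The fraction of wrong signs is $\mathcal E(\widehat f)/\eta\in[0,1]$. For some fixed $s$ its mean is at least $1/4$, so it is at least $1/8$ with probability at least $1/7$. $\square$
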